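\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\an}{\operatorname{an}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Short Proofs of Risk Bounds for Distributional Regression\\ with Arbitrary Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Madrid Padilla and Madrid Padilla (2026) bound the risk of two least squares estimators of conditional event probabilities. One fits each event separately, and the other is constrained to respect inclusions between events. This paper gives short proofs of all three of their theorems, and of their convergence rate for constrained ReLU networks, with equal or better bounds. A reflection argument shows that uniformity over nested events costs only a constant factor, which removes a $\sqrt{\log n}$ term. Inversion in a sphere replaces peeling for the constrained estimator. The network approximation theorem is reduced to approximating the logarithm, which we do with an explicit network of width three, using no polynomials or multiplication networks.
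\end{abstract}

\section{Introduction}
\label{sec:intro}

Distributional regression estimates the conditional law of a response given covariates. For a response in a general measurable space $\mathcal Y$, that law can be described by the probabilities it assigns to events. Given independent copies $\{(x_i,y_i)\}_{i=1}^n$ of $(X,Y)\in[0,1]^d\times\mathcal Y$ and a family $\Lambda$ of measurable sets, the targets are
\[
F_A^*(x)=\Prob(Y\in A\mid X=x),\qquad A\in\Lambda .
\]

\citet{rmm}, henceforth RMM, study two estimators. The \emph{preliminary estimator} fits each $F_A^*$ on its own. The \emph{constrained estimator} fits finitely many of them together, through a parametrization that is monotone along the directed acyclic graph (DAG) of inclusions. RMM prove a general risk bound for each estimator (their Theorems 1 and 2) and a ReLU approximation theorem for the parametrization (their Theorem 3). The latter leads to a convergence rate for constrained deep neural networks (DNNs). We give simpler proofs of all four results, keeping the numbering of the three theorems.

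\subsection{Summary of results}

\textbf{General theory.} For the preliminary estimator, a large error at any set forces one fixed seminorm of the noise to be large. Over nested sets the symmetrized noise is a random walk, so reflection bounds its maximum by its endpoint. This proves Theorem~\ref{thm:pre}, which is the bound of RMM with its $\sqrt{\log n}$ term deleted. For the constrained estimator, we apply Dudley's bound to the image of the class under $h\mapsto h/\max\{\|h\|_n,r\}^2$. This proves Theorem~\ref{thm:con}, which needs only the first term of the dyadic sum in RMM. Their accompanying oracle inequality follows from one cover and Hoeffding's lemma.

\textbf{Convergence rates for dense ReLU networks.} The longest proof in RMM builds networks for the logit and the inverse softplus and combines them recursively along the DAG. We instead invert the parametrization in closed form. If a node should have probability $p$, and the largest probability among its parents is $q<p$, then its latent value is
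\[
\log(p-q)-\log q-\log(1-p).
\]
So only the logarithm is needed. We compute it by repeated square roots, and each square root by repeatedly rescaling a maximum and a minimum. This proves Theorem~\ref{thm:approx} and the rate in Corollary~\ref{cor:dnn}.

The three theorems are proved from elementary inequalities, with the chaining argument included. Corollary~\ref{cor:dnn} also uses two published facts about unconstrained networks, which RMM use in the same form. They are stated in Appendix~\ref{app:prelim}.

\subsection{Related work}

\textbf{Distributional regression.} The estimators and the results to be proved are due to RMM. Their first theorem adapts the argument of \citet{mmc} for scalar responses, which also has a $\sqrt{\log n}$ term. We keep three ideas from RMM: the pathwise Lipschitz bound \eqref{eq:lip}, the count of orthant patterns, and the plan of moving the targets away from $0$, from $1$ and from each other before inverting the parametrization.

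\textbf{Localization for least squares.} The basic inequality and chaining are standard \citep{dudley,vdg}. Symmetrization followed by L\'evy's reflection inequality is a classical way to bound the empirical distribution function; see \citet{vw} for both tools. We apply it to a vector-valued walk. \citet{lrs} localize without peeling by subtracting a quadratic term, and our proof of the oracle inequality uses their finite-class argument. The distance formula for inversion in a sphere is classical, but we do not know of an earlier use of it in place of peeling.

\textbf{Networks for the logarithm.} \citet{bos} and \citet{zsz} approximate the logarithm near zero by networks whose width grows with the accuracy. RMM obtain fixed width through piecewise Chebyshev approximation. Our construction joins two older ideas. Computing logarithms by repeated square roots is Briggs' method, used in conic optimization by \citet{fsp}. Approximating a circle by repeated folding is due to \citet{btn}. \citet{mccane} fold with ReLU layers to compute the Euclidean norm, and \citet{huybrechs} treats further elementary functions. Our square root applies this folding to a hyperbola.

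\subsection{Notation}

All probabilities and expectations are conditional on $x_1,\ldots,x_n$. We identify a function with its vector of values at these points when convenient, and write $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$, with norm $\|\cdot\|_n$ and balls $B_r=\{f:\|f\|_n\le r\}$. For $m$-tuples, $\|\bm f\|^2=\sum_j\|f_j\|_n^2$. The symbol $\odot$ is the coordinatewise product. The covering number $N(t,S)$ is the least number of $\|\cdot\|_n$-balls of radius $t$, with arbitrary centers, that cover $S$. An integral $\int_s^r$ is zero if $r<s$. The sigmoid is $\tau(t)=1/(1+e^{-t})$ and the ReLU is $t_+=\max\{t,0\}$.

Put $z^A=(\mathbf 1_{\{y_i\in A\}})_{i\le n}$ and $\varepsilon^A=z^A-F_A^*$. The coordinates of $\varepsilon^A$ are independent and centered, and each lies in an interval of length one. We adopt the conventions of RMM that $F_A^*\le F_B^*$ everywhere when $A\subseteq B$, and that the usual measurability conditions hold for minimizers and for the suprema being symmetrized.

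\subsection{Outline}

Section~\ref{sec:method} recalls the estimators and Section~\ref{sec:theory} states the risk bounds. Appendix~\ref{app:prelim} collects background on networks. Appendix~\ref{app:general} proves the general bounds, and Appendix~\ref{app:dnn} proves the approximation theorem and the network rate. Appendix~\ref{app:compare} checks that our statements contain those of RMM.

\section{Methodology}
\label{sec:method}

Let $\F$ be any class of real functions on $[0,1]^d$.

\textbf{Preliminary estimator:} Given classes $\F_A\subseteq\F$, take $\widehat F_A^{\mathrm{pre}}\in\argmin_{f\in\F_A}\|z^A-f\|_n$ for each $A\in\Lambda$.

\textbf{Constrained estimator:} Given distinct sets $A_1,\ldots,A_m$, draw an edge $k\to j$ if $A_k\subsetneq A_j$ and no other set of the family lies between them. Let $\pa(j)$ be the set of parents of $j$, and call $j$ a root if it is empty. For functions $\bm g=(g_1,\ldots,g_m)$, put $H_j(\bm g)=\tau\circ\widetilde H_j(\bm g)$, where
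\begin{equation}
\label{eq:H}
\widetilde H_j(\bm g)=g_j\quad\text{at a root},\qquad
\widetilde H_j(\bm g)=\max_{k\in\pa(j)}\widetilde H_k(\bm g)+\log(1+e^{g_j})\quad\text{otherwise}.
\end{equation}
The estimator is $\widehat F_{A_j}=H_j(\widehat{\bm g})$, where $\widehat{\bm g}$ minimizes $\sum_j\|z^{A_j}-H_j(\bm g)\|_n^2$ over $\F^m$.

Let $\an(j)$ consist of $j$ and its ancestors, and let $a_j=|\an(j)|$. Write $\bar a$ and $a_{\max}$ for the mean and maximum of the $a_j$. Let $\kappa_j$ be the number of vertices on a longest path ending at $j$, and $\kappa=\max_j\kappa_j$. The maximum and $t\mapsto\log(1+e^t)$ are $1$-Lipschitz, and $\tau$ is $\frac14$-Lipschitz. Induction in \eqref{eq:H} therefore gives, pointwise and for arbitrary $\bm g,\bm g'$,
\begin{equation}
\label{eq:lip}
|H_j(\bm g)-H_j(\bm g')|\le\frac14\max_{\pi}\sum_{k\in\pi}|g_k-g_k'|,
\end{equation}
where $\pi$ runs over the paths from a root to $j$.

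\section{Theory}
\label{sec:theory}

\subsection{General theory for preliminary estimator}

The first bound is uniform over a nested family of any cardinality.

\begin{theorem}
\label{thm:pre}
Let $\Lambda$ be totally ordered by inclusion, and let $\|f\|_\infty\le U$ for all $f\in\bigcup_A\F_A$. Fix $G_A\in\F_A$ and set $b=\sup_A\|G_A-F_A^*\|_\infty$. For $0<\eta<2U\sqrt n$, let $J=\lceil\log_2(4nU^2/\eta^2)\rceil$ and
\[
\rho_j=\frac{2^{j/2}\eta}{\sqrt n},\qquad
\mathcal D(\rho)=(\F-\F)\cap B_\rho,\qquad
\mathcal J(\rho)=\int_0^\rho\sqrt{\log N(t,\mathcal D(\rho))}\,dt .
\]
Then
\begin{equation}
\label{eq:pre}
\Prob\Big\{\sup_{A\in\Lambda}\|\widehat F_A^{\mathrm{pre}}-F_A^*\|_n>\frac{\eta}{\sqrt n}+b\Big\}
\le\frac{768\sqrt n}{\eta^2}\sum_{j=1}^J\frac{\mathcal J(\rho_j)}{2^j}+\frac{4\sqrt n\,b}{\eta}.
\end{equation}
\end{theorem}

The bound of RMM has the additional term $\sqrt{\log(2n+2)}/\eta$. To see the difference, let $Y$ be independent of $X$ and fit constants in $[0,1]$. Then $b=0$ and $\mathcal J(\rho)\lesssim\rho$, so \eqref{eq:pre} recovers the $n^{-1/2}$ rate of the Kolmogorov--Smirnov statistic with no logarithm. The same proof gives their extension to orthants.

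\begin{corollary}
\label{cor:orthant}
If instead $\Lambda$ consists of the lower orthants of $\R^u$, then \eqref{eq:pre} holds with $C\sqrt{u\log(n+1)}/\eta$ added to its right side, for a universal constant $C$.
\end{corollary}

\subsection{General theory for constrained estimator}

For a fixed comparator $\widetilde{\bm g}\in\F^m$, define
\[
\Delta(\widetilde{\bm g})=\max_{j\le m}\|F_{A_j}^*-H_j(\widetilde{\bm g})\|_\infty,\qquad
\mathcal I_j=\{H_j(\bm g)-H_j(\widetilde{\bm g}):\bm g\in\F^m\}.
\]

\begin{theorem}
\label{thm:con}
For every $\eta>5\sqrt{nm}\,\Delta(\widetilde{\bm g})$,
\begin{equation}
\label{eq:con}
\Prob\Big\{n\sum_{j=1}^m\|\widehat F_{A_j}-F_{A_j}^*\|_n^2>\eta^2\Big\}
\le\frac{150}{\eta^2}\sum_{j=1}^m\Big[1+\sqrt n\int_{1/n}^{\eta/\sqrt n}\sqrt{\log N(t,\mathcal I_j)}\,dt\Big].
\end{equation}
\end{theorem}

Classes with logarithmic entropy also satisfy an oracle inequality with exponential tails. Suppose that $\F$ is bounded by $M_n$ and that $\log N(t,\F)\le v_n\log(K_n/t)$ for $0<t\le M_n$, where $v_n\ge1$ and $K_n\ge1/n$. Let $\Delta=\inf_{\widetilde{\bm g}\in\F^m}\Delta(\widetilde{\bm g})$. Then for each $\delta\in(0,1)$, with probability at least $1-\delta$,
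\begin{equation}
\label{eq:oracle}
\frac1m\sum_{j=1}^m\|\widehat F_{A_j}-F_{A_j}^*\|_n^2
\le3\Delta^2+\frac4n\Big\{\bar a\,v_n\log(K_nna_{\max})+2+\log\frac1\delta\Big\}.
\end{equation}

\subsection{ReLU neural networks theory for constrained estimator}

We now take $\F$ to be $\F^{\mathrm{cl}}(L,w,R)$, the dense ReLU networks of depth $L$ and width $w$ with output clipped to $[-R,R]$. This class, its complexity $v(L,w)$ and the hierarchical composition class $\mathcal H(l,\mathcal P)$ are defined in Appendix~\ref{app:prelim}.

\begin{corollary}
\label{cor:dnn}
Let $F_{A_j}^*\in\mathcal H(l_j,\mathcal P_j)$, $j\le m$, satisfy Assumption~\ref{as:hier}, and put
\[
\phi_n=\max_{j\le m}\max_{(p,d_0)\in\mathcal P_j}n^{-2p/(2p+d_0)}.
\]
Fix $C_0\ge1$ and suppose that $\alpha_n=C_0\sqrt{\phi_n}\le1$. There are constants $c,C$, depending only on $d$, $C_0$ and the bound in Assumption~\ref{as:hier}, for which the following holds. Let $\F=\F^{\mathrm{cl}}(L_n,w_n,R_n)$, where
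\begin{equation}
\label{eq:arch}
L_n\ge c\big\{\sqrt{n\phi_n}\log(en)+\log a_{\max}+\log^2\kappa\big\},\qquad
w_n\ge c\,a_{\max},\qquad R_n\ge3\log\frac{4\kappa}{\alpha_n},
\end{equation}
and let $v_n=v(L_n,w_n)$. Then for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:rate}
\frac1m\sum_{j=1}^m\|\widehat F_{A_j}-F_{A_j}^*\|_n^2
\le C\Big[\phi_n+\frac{\bar a\,v_n\log(eR_nna_{\max})+\log(1/\delta)}{n}\Big].
\end{equation}
If $m$ and $R_n$ are at most polynomial in $n$, the error is $O_{\Prob}(\phi_n+\bar a\,v_nn^{-1}\log n)$. If in addition the DAG is fixed, $L_n\lesssim\sqrt{n\phi_n}\log(en)$ and $w_n=O(1)$, it is $O_{\Prob}(\phi_n\log^4n)$.
\end{corollary}

The architecture of RMM satisfies \eqref{eq:arch}, and smaller ones do too. For a chain of $m$ sets, their depth contains a term of order $m$, whereas \eqref{eq:arch} requires one of order $\log^2m$.

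\section{Conclusion}

The general bounds for both estimators follow from the basic inequality and Dudley's bound, after a reflection in one case and an inversion in the other. The approximation theorem follows from a closed-form inverse of the DAG parametrization and one explicit network. RMM deduce further applications from the general bounds, to networks for the preliminary estimator, trend filtering and series regression, and we have not repeated those deductions. Like theirs, our network classes place no bound on the weights, and our construction uses that freedom.

\appendix

\section{Neural Network Preliminaries}
\label{app:prelim}

\subsection{Dense ReLU networks}

Let $\F(L,w)$ be the fully connected ReLU networks with $L$ hidden layers of $w$ units, an affine scalar output and unrestricted weights. Composition adds depths, since adjacent affine maps merge. Running networks of equal depth in parallel adds widths. Since $t=t_+-(-t)_+$, we have $\F(L,w)\subseteq\F(L',w')$ whenever $L'\ge L$ and $w'\ge\max\{w,2\}$. For $w\ge2$, the clipped class is
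\[
\F^{\mathrm{cl}}(L,w,R)=\{(f+R)_+-(f-R)_+-R:f\in\F(L,w)\}\subseteq\F(L+1,w).
\]
The last architecture has $W=(d+1)w+L(w+1)w+w+1$ parameters. The next fact is the pseudodimension bound of \citet[Theorem~7]{bhlm} combined with the covering bound of \citet[Theorem~2.6.7]{vw}.

\begin{fact}
\label{fact:entropy}
There is a universal $C\ge e$ such that, with $v(L,w)=C(L+1)W\log\big(e\{(L+1)w+1\}\big)$,
\[
\log N\big(t,\F^{\mathrm{cl}}(L,w,R)\big)\le v(L,w)\log(CR/t),\qquad0<t\le R .
\]
\end{fact}

\subsection{Hierarchical composition models}

Write $p=q+s$ with $q$ a nonnegative integer and $0<s\le1$. A function is $p$-smooth if its partial derivatives of order $q$ exist and are $s$-H\"older. Let $\mathcal H(0,\mathcal P)$ be the coordinate functions on $\R^d$. Let $\mathcal H(l,\mathcal P)$ be the functions $\mu(f_1,\ldots,f_{d_0})$ in which $f_i\in\mathcal H(l-1,\mathcal P)$ and the constituent $\mu:\R^{d_0}\to\R$ is $p$-smooth, for some $(p,d_0)\in\mathcal P$.

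\begin{assumption}
\label{as:hier}
Each $F_{A_j}^*$ lies in $\mathcal H(l_j,\mathcal P_j)$ with $\mathcal P_j\subset[1,\infty)\times\mathbb N$. One constant bounds all levels $l_j$, all pairs $(p,d_0)\in\mathcal P_j$, and the H\"older constant, Lipschitz constant and derivatives of order at most $q$ of every constituent.
\end{assumption}

\begin{fact}[{\citealp[Theorem~3(b)]{kl}}]
\label{fact:kl}
Under Assumption~\ref{as:hier} there is a constant $c_0$, depending only on $d$ and the bound in that assumption, such that for every $n$ and $j$ some $f_j\in\F\big(\lceil c_0\sqrt{n\phi_n}\log(en)\rceil,\lceil c_0\rceil\big)$ satisfies $\|f_j-F_{A_j}^*\|_\infty\le c_0\sqrt{\phi_n}$ on $[0,1]^d$.
\end{fact}

\section{Proofs for the General Theory}
\label{app:general}

Both theorems use two standard tools. The first is the basic inequality. In a Euclidean space, suppose that $\|z-\widehat f\|\le\|z-g\|$, and put $h=\widehat f-g$. Expanding the square gives $\langle z-g,h\rangle\ge\|h\|^2/2$. By Cauchy--Schwarz,
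\begin{equation}
\label{eq:basic}
\|f^*-g\|\le\tfrac14\|h\|\quad\Longrightarrow\quad\langle z-f^*,h\rangle\ge\tfrac14\|h\|^2 .
\end{equation}
The second is Dudley's bound, whose usual proof we include.

\begin{lemma}[Dudley's bound]
\label{lem:dudley}
Let $\xi$ have independent centered coordinates in $[-1,1]$. If $0\in S\subseteq B_r$ and $s\ge0$, then
\[
\E\sup_{h\in S}|\langle\xi,h\rangle_n|\le8s+\frac{24}{\sqrt n}\int_s^r\sqrt{\log N(t,S)}\,dt .
\]
\end{lemma}

\begin{proof}
By Hoeffding's lemma and Jensen's inequality, the maximum of $\langle\xi,\cdot\rangle_n$ over $M$ vectors in $B_t$ has mean at most $t\sqrt{2\log(M)/n}$. It suffices to treat $s>0$. Put $t_k=2^{-k}r$ and let $K\ge0$ be the first index with $t_K\le4s$. Let $h^k$ be a point nearest to $h$ in a minimal $t_k$-cover of $S$, with $h^0=0$, and write $h=(h-h^K)+\sum_{k=1}^K(h^k-h^{k-1})$. The first term contributes at most $4s$ to $\E\sup_h\langle\xi,h\rangle_n$. The $k$th increment lies in $B_{3t_k}$ and takes at most $N(t_k,S)^2$ values, so it contributes at most
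\[
6t_k\sqrt{\frac{\log N(t_k,S)}n}\le\frac{12}{\sqrt n}\int_{t_{k+1}}^{t_k}\sqrt{\log N(t,S)}\,dt .
\]
Sum over $k$, noting that $t_{k+1}>s$. Since $0\in S$, adding the bounds for $\xi$ and $-\xi$ controls the absolute value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pre}}

\begin{lemma}[Reflection]
\label{lem:reflect}
Let $[\,\cdot\,]$ be a seminorm on $\R^n$, and let $\xi$ be uniform on $\{-1,1\}^n$ and independent of the data. Then
\[
\E\sup_{A\in\Lambda}[\varepsilon^A]\le2\,\E\sup_{A\in\Lambda}[\xi\odot z^A]\le4\,\E[\xi],
\]
where the first inequality holds for any $\Lambda$ and the second for totally ordered $\Lambda$.
\end{lemma}

\begin{proof}
The first inequality is symmetrization. Replace $F_A^*$ by an independent copy of $z^A$ using Jensen's inequality, exchange $y_i$ with its copy whenever $\xi_i=-1$, and apply the triangle inequality.

For the second, fix the responses. The sets $\{i:y_i\in A\}$ are nested, so they are initial segments in some ordering of the indices. Each $\xi\odot z^A$ is thus one of $S_0,\ldots,S_n$, where $S_k$ keeps the first $k$ coordinates of $\xi$ in that ordering and sets the others to zero. Let $E_k$ be the event that $k$ is the first index with $[S_k]>t$. Reversing the signs after the $k$th preserves $E_k$ and the law of $\xi$, and sends $\xi$ to $2S_k-\xi$. On $E_k$, one of these two vectors has seminorm above $t$. Hence $\Prob(E_k)\le2\,\Prob(E_k\cap\{[\xi]>t\})$. Sum over $k$ and integrate over $t\ge0$.
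\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
We may assume that $b\le\rho_0/4$, since otherwise the bound exceeds one. Define the seminorm
\[
[v]=\sum_{j=1}^J\rho_j^{-2}\sup_{h\in\mathcal D(\rho_j)}|\langle v,h\rangle_n| .
\]
On the event in \eqref{eq:pre}, some $h=\widehat F_A^{\mathrm{pre}}-G_A$ has $\rho_0<\|h\|_n\le2U\le\rho_J$. Choose $j$ with $\rho_{j-1}<\|h\|_n\le\rho_j$. Then $h\in\mathcal D(\rho_j)$, and \eqref{eq:basic} gives $\langle\varepsilon^A,h\rangle_n\ge\rho_j^2/8$, so $[\varepsilon^A]\ge1/8$. By Markov's inequality and Lemmas~\ref{lem:reflect} and~\ref{lem:dudley}, the event has probability at most
\[
8\,\E\sup_A[\varepsilon^A]\le32\,\E[\xi]\le\frac{768}{\sqrt n}\sum_{j=1}^J\frac{\mathcal J(\rho_j)}{\rho_j^2}
=\frac{768\sqrt n}{\eta^2}\sum_{j=1}^J\frac{\mathcal J(\rho_j)}{2^j}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:orthant}}

\begin{proof}
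As above, when $b\le\rho_0/4$ the probability is at most $16\,\E\sup_A[\xi\odot z^A]$. Fix the responses. Each of the $u$ thresholds splits the sample in at most $n+1$ ways, so $z^A$ takes at most $(n+1)^u$ values. Multiplication by $z^A$ is a contraction. Hence $\{z^A\odot h:A\in\Lambda,\ h\in\mathcal D(\rho_j)\}$ lies in $B_{\rho_j}$ and has covering numbers at most $(n+1)^uN(t,\mathcal D(\rho_j))$. Applying Lemma~\ref{lem:dudley} to this set adds $\rho_j\sqrt{u\log(n+1)}$ to $\mathcal J(\rho_j)$ in the preceding display. Finally, $n^{-1/2}\sum_{j\ge1}\rho_j^{-1}\le3/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:con}}

\begin{lemma}[Inversion]
\label{lem:invert}
For $r>0$, the map $\iota(h)=h/\max\{\|h\|_n,r\}^2$ is $r^{-2}$-Lipschitz and takes values in $B_{1/r}$.
\end{lemma}

\begin{proof}
The range is clear. Write $\iota(h)=h/s$ and $\iota(g)=g/t$, where $s,t\ge r^2$ are the two denominators. Expanding both sides shows that
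\[
st\,\|\iota(h)-\iota(g)\|_n^2=\|h-g\|_n^2-(s-t)\big(\|h\|_n^2/s-\|g\|_n^2/t\big).
\]
The last product is nonnegative, because $s$ and $\|h\|_n^2/s$ are both nondecreasing in $\|h\|_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
Put $r=4\eta/(5\sqrt n)$ and $h_j=\widehat F_{A_j}-H_j(\widetilde{\bm g})\in\mathcal I_j$. In the norm on $m$-tuples, the comparator $(H_j(\widetilde{\bm g}))_j$ is within $\sqrt m\,\Delta(\widetilde{\bm g})\le r/4$ of the target. On the event in \eqref{eq:con}, the estimator is farther than $5r/4$ from the target, so $\|\bm h\|>r$. Thus $\|\bm h\|\ge\max\{\|h_j\|_n,r\}$ for every $j$, and \eqref{eq:basic} gives
\[
\frac14\le\sum_{j=1}^m\frac{\langle\varepsilon^{A_j},h_j\rangle_n}{\|\bm h\|^2}
\le\sum_{j=1}^m\sup_{f\in\iota(\mathcal I_j)}|\langle\varepsilon^{A_j},f\rangle_n| .
\]
By Lemma~\ref{lem:invert}, $0\in\iota(\mathcal I_j)\subseteq B_{1/r}$ and $N(t/r^2,\iota(\mathcal I_j))\le N(t,\mathcal I_j)$. Lemma~\ref{lem:dudley} with $s=1/(nr^2)$ therefore bounds the mean of the $j$th supremum by
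\[
\frac{24}{nr^2}\Big[1+\sqrt n\int_{1/n}^r\sqrt{\log N(t,\mathcal I_j)}\,dt\Big].
\]
Markov's inequality finishes the proof, since $96/(nr^2)=150/\eta^2$ and $r\le\eta/\sqrt n$.
\end{proof}

\subsection{Proof of the explicit bound~(\ref{eq:oracle})}

\begin{proof}
Fix $\widetilde{\bm g}$, and put
\[
Q_j(h)=n\langle\varepsilon^{A_j},h\rangle_n-\frac n8\|h\|_n^2,\qquad Z_j=\sup_{h\in\mathcal I_j}Q_j(h).
\]
Hoeffding's lemma gives $\E e^{Q_j(h)}\le1$ for each fixed $h\in\R^n$. Cover $\F$ at radius $1/(na_j)$ once for each node of $\an(j)$. (One ball suffices if this radius exceeds $M_n$.) By \eqref{eq:lip}, this yields a $1/n$-cover of $\mathcal I_j$ with at most $(K_nna_{\max})^{a_jv_n}$ points. Since $\mathcal I_j\subseteq B_1$ and $\|\varepsilon^{A_j}\|_n\le1$, moving $h\in\mathcal I_j$ to the cover changes $Q_j(h)$ by at most $1+3/8$. Hence $\E e^{Z_j}\le e^2(K_nna_{\max})^{a_jv_n}$.

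Let $\mathcal E=\sum_j\|\widehat F_{A_j}-F_{A_j}^*\|_n^2$ and $h_j=\widehat F_{A_j}-H_j(\widetilde{\bm g})$. Comparing the losses of $\widehat{\bm g}$ and $\widetilde{\bm g}$ gives
\[
\mathcal E\le m\Delta(\widetilde{\bm g})^2+2\sum_j\langle\varepsilon^{A_j},h_j\rangle_n
\le m\Delta(\widetilde{\bm g})^2+\frac2n\sum_jZ_j+\frac14\|\bm h\|^2 .
\]
As $\|\bm h\|^2\le2\mathcal E+2m\Delta(\widetilde{\bm g})^2$, it follows that $\mathcal E\le3m\Delta(\widetilde{\bm g})^2+\frac4n\sum_jZ_j$. H\"older's inequality, which needs no independence across $j$, now gives
\[
\E\exp\Big\{\frac n4\Big(\frac{\mathcal E}m-3\Delta(\widetilde{\bm g})^2\Big)\Big\}
\le\prod_{j=1}^m\big(\E e^{Z_j}\big)^{1/m}\le e^2(K_nna_{\max})^{\bar av_n}.
\]
Let $\Delta(\widetilde{\bm g})$ decrease to $\Delta$ and apply Markov's inequality.
\end{proof}

\section{DNN Theory for the Constrained Estimator}
\label{app:dnn}

\begin{lemma}[A width-three network for the logarithm]
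\label{lem:log}
Let $0<\gamma\le1/4$ and $T=\log(1/\gamma)$. There is a ReLU network $\mathsf L$ of width $3$ and depth at most $100T^2$ such that $|\mathsf L(t)-\log t|\le\gamma$ for all $t\in[\gamma,1/\gamma]$.
\end{lemma}

\begin{proof}
Let $k=\lceil\log_2(6/\gamma^3)\rceil$, which is at most $7T$.

\textbf{Square root.} For $u,v>0$, consider the fold
\[
\Phi_c(u,v)=\big(e^{-c}\max\{u,v\},\ e^{c}\min\{u,v\}\big).
\]
It is linear in $u_+$, $v_+$ and $(u-v)_+$, so it takes one layer of width three. It preserves the product $uv$ and replaces $\theta=\frac12\log(u/v)$ by $|\theta|-c$. In particular, it turns the bound $|\theta|\le2c$ into $|\theta|\le c$. Start from $(t,1)$ with $|\log t|\le T$, and apply the $2k$ folds with $c=T/2,T/4,\ldots,4^{-k}T$. The first coordinate is always $\sqrt t\,e^\theta$, so its final value $S(t)$ satisfies
\begin{equation}
\label{eq:sqrt}
\big|\log S(t)-\tfrac12\log t\big|\le4^{-k}T .
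\end{equation}

\textbf{Logarithm.} By \eqref{eq:sqrt}, $|\log S(t)|\le T$, so $S$ can be iterated. Write $e^s$ for the result of applying $S$ to $t$ a total of $k$ times, and put $\mathsf L(t)=2^k(e^s-1)$. This network has depth $2k^2\le100T^2$. Summing the errors in \eqref{eq:sqrt} gives $|s-2^{-k}\log t|\le2\cdot4^{-k}T$, and hence $|s|\le2^{1-k}T\le1$. Using $|e^s-1-s|\le s^2$ and $1\le T\le1/\gamma$, we obtain
\[
|\mathsf L(t)-\log t|\le2^ks^2+|2^ks-\log t|\le2^{-k}(4T^2+2T)\le\gamma.\qedhere
\]
\end{proof}

\begin{theorem}[ReLU approximation through the DAG]
\label{thm:approx}
Let $h_1,\ldots,h_m\in\F(L,w)$ take values in $[0,1]$ and satisfy $\|h_j-F_{A_j}^*\|_\infty\le\beta$. Let $0<\alpha\le1$ and $T=\log\{(2\kappa+2)/\alpha\}$. There are ReLU networks $g_1,\ldots,g_m$, of depth at most $L+\lceil\log_2a_{\max}\rceil+100T^2$ and width at most $9a_{\max}w$, such that for every $j$,
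\[
\|H_j(\bm g)-F_{A_j}^*\|_\infty\le\beta+\alpha,\qquad\|g_j\|_\infty\le3T .
\]
\end{theorem}

\begin{proof}
\textbf{Ordering.} Put $\gamma=\alpha/(2\kappa+2)=e^{-T}\le1/4$ and define
\[
p_j=\Big(1-\frac\alpha2\Big)\max_{l\in\an(j)}h_l+\gamma\kappa_j,\qquad
q_j=\max_{k\in\pa(j)}p_k\quad(j\text{ not a root}).
\]
Since $F_{A_j}^*=\max_{l\in\an(j)}F_{A_l}^*$ and $0<\gamma\kappa_j\le\alpha/2-\gamma$, we have $|p_j-F_{A_j}^*|\le\beta+\alpha/2$ and $\gamma\le p_j\le1-\gamma$. Along an edge $k\to j$ we have $\an(k)\subset\an(j)$ and $\kappa_j\ge\kappa_k+1$, so $p_j\ge p_k+\gamma$. Thus $p_j$, $1-p_j$, $q_j$ and $p_j-q_j$ all lie in $[\gamma,1]$.

\textbf{Exact inversion.} Define
\[
g_j^\circ=\begin{cases}\log p_j-\log(1-p_j),&j\text{ a root},\\
\log(p_j-q_j)-\log q_j-\log(1-p_j),&\text{otherwise}.\end{cases}
\]
At a root, $g_j^\circ=\tau^{-1}(p_j)$. At any other node,
\[
\log(1+e^{g_j^\circ})=\log\frac{p_j(1-q_j)}{q_j(1-p_j)}=\tau^{-1}(p_j)-\max_{k\in\pa(j)}\tau^{-1}(p_k).
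\]
Induction in \eqref{eq:H} gives $H_j(\bm g^\circ)=p_j$ for all $j$.

Obtain $g_j$ from $g_j^\circ$ by replacing each $\log$ with the network $\mathsf L$ of Lemma~\ref{lem:log}. Then $|g_j-g_j^\circ|\le3\gamma$, so $|g_j|\le2T+3\gamma\le3T$. By \eqref{eq:lip}, $|H_j(\bm g)-p_j|\le3\kappa\gamma/4\le\alpha/2$, which proves the error bound.

\textbf{Architecture.} Compute the $h_l$, $l\in\an(j)$, in parallel, with depth $L$ and width $a_jw$. Both $p_j$ and $q_j$ are maxima of positive terms of the form $(1-\alpha/2)h_l+\text{constant}$. Keeping the largest constant for each $l$ leaves at most $a_j$ terms in each. For positive numbers $\max\{u,v\}=v_++(u-v)_+$, so pairwise comparisons compute both maxima in $\lceil\log_2a_j\rceil$ layers of width $2a_j$. At most three parallel copies of $\mathsf L$, of total width $9$, complete the network.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dnn}]
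Take $f_j$ from Fact~\ref{fact:kl} and clip it to $h_j=(f_j)_+-(f_j-1)_+$. This adds one layer and does not increase the error. Apply Theorem~\ref{thm:approx} with $\beta=c_0\sqrt{\phi_n}$ and $\alpha=\alpha_n$. The smoothness indices are bounded, so $n\phi_n$ is at least a fixed positive power of $n$. Consequently,
\[
T\le\log(4\kappa/\alpha_n)\le\log(4\kappa\sqrt n),\qquad T^2\lesssim\log^2\kappa+\sqrt{n\phi_n}\log(en).
\]
For large $c$, condition \eqref{eq:arch} therefore gives $g_j\in\F(L_n,w_n)$ and $\|g_j\|_\infty\le R_n$. Clipping leaves $g_j$ unchanged, so $\bm g\in\F^m$ and $\Delta\le(c_0+C_0)\sqrt{\phi_n}$. By Fact~\ref{fact:entropy}, \eqref{eq:oracle} applies with $M_n=R_n$ and $K_n=CR_n$, which proves \eqref{eq:rate}.

If $m$ and $R_n$ are polynomial in $n$, then $\log(eR_nna_{\max})\lesssim\log(en)$. Under the last conditions of the corollary, $\bar a=O(1)$ and $v_n\lesssim L_n^2\log(eL_n)\lesssim n\phi_n\log^3(en)$. These give the two simplified rates.
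\end{proof}

\section{Comparison with prior theory}
\label{app:compare}

We check that the results above contain those of RMM. Table~\ref{tab:compare} compares the proofs. Let $D$ be the largest in-degree of the DAG. Since $a_{\max}\le(D+1)^\kappa$ and $\log^2\kappa\le\kappa$,
\begin{equation}
\label{eq:dag}
\log a_{\max}+\log^2\kappa\le2\kappa\log_2(D+2).
\end{equation}

\textbf{Theorems 1 and 2.} Up to a universal constant, the right side of \eqref{eq:pre} is theirs with one nonnegative term removed. Their second theorem assumes $C_1nm\Delta(\widetilde{\bm g})^2<\eta^2<nm$ and bounds the probability in \eqref{eq:con} by
\[
C_2\sum_{j=1}^m\sum_{k=1}^{\lceil\log_2(nm/\eta^2)\rceil}\frac1{2^{k-2}\eta^2}
\Big[1+\sqrt n\int_{1/n}^{C_32^{k/2}\eta/\sqrt n}\sqrt{\log N(t,\mathcal I_j)}\,dt\Big]
\]
for some universal constants. With $(C_1,C_2,C_3)=(25,75,1)$, the terms with $k=1$ already dominate our bound.

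\textbf{The oracle inequality.} Their estimation term is $\bar av_nn^{-1}\log(eK_nnm\sqrt{\kappa a_{\max}}/\delta)$, with $K_n\ge eM_n$. When $K_n\ge1/n$, it dominates the one in \eqref{eq:oracle} up to a constant, because $a_{\max}\le m$ and $\bar av_n\ge1$. In the degenerate case $K_n<1/n$ their logarithm can be negative, so we read it as at least one. In that case \eqref{eq:lip} shows that any two outputs at node $j$ differ by at most $\min\{1,a_j/n\}$, and the average squared error is always at most $2\Delta^2+2\bar a/n$.

\textbf{Theorem 3.} RMM state this theorem for their own construction. We obtain its error, envelope and size bounds with different networks. Their statement has tolerances $\epsilon<1/4$ and $\eta,\delta,\zeta\le1$; take $\alpha=\max\{\epsilon,\eta/4\}$. Their error bound at each node is at least $\beta+\epsilon+\eta/4\ge\beta+\alpha$. Their envelope is of order at least $\log(1/\epsilon)+\delta\kappa+\log(1/\delta)$, which dominates $T$ up to a constant because $\log\kappa\le\delta\kappa+\log(1/\delta)$. Their depth bound adds to $L$ a quantity of order at least $\log(e/\epsilon)\log(e/\eta)+\kappa\log_2(D+2)$, which dominates our addition by \eqref{eq:dag}. Their width bound has an extra factor $D+2$.

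\textbf{The network rate.} For sufficiently large constants, their depth contains multiples of $\sqrt{n\phi_n}\log(en)$ and $\kappa\log_2(D+2)$, their width is at least a multiple of $a_{\max}$, and their clipping level is at least a multiple of $1+\log(\kappa/\alpha_n)$. By \eqref{eq:dag}, this architecture satisfies \eqref{eq:arch}. It also meets the side conditions of the two simplified rates in the corresponding cases. Our $v_n$ is defined by the same formula as theirs, so \eqref{eq:rate} gives their bound for their estimator.

\begin{table}[ht]
\centering
\small
\caption{Main ingredients of the proofs, apart from the basic inequality and Markov's inequality.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{6.8cm}p{5.2cm}}
\toprule
Result & RMM & This paper\\
\midrule
Theorem 1 & Peeling, symmetrization, counting patterns, and a lemma of \citet{mmc} on the maximum of many chained suprema & Symmetrization and reflection for one seminorm, Dudley's bound\\
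Theorem 2 & Peeling, symmetrization, contraction, Dudley's bound & Inversion, Dudley's bound\\
Oracle inequality & Symmetrization, contraction, Dudley's bound, Bousquet's inequality, peeling & One cover, Hoeffding's lemma, H\"older's inequality\\
Theorem 3 & Multiplication networks, Horner's scheme, gluing of polynomial pieces, Chebyshev expansions, holomorphic estimates for two inverse links, recursive repair of the order & One algebraic identity, one fold\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
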